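# Global convergence of a projected primal-dual active set method for non-local Allen-Cahn variational inequalities on non-obtuse meshes with $h^2\lesssim\tau\lesssim\varepsilon^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual active set method for an implicit time step of the double obstacle Allen-Cahn problem with prescribed mass. Blank, Garcke, Sarbu and Styles proved its convergence in a neighbourhood of the solution whose size is unknown. We work with lumped linear elements on non-obtuse triangulations of a convex polyhedron in at most three dimensions, with $\varepsilon\le1$ and with an active set parameter above an explicit threshold. If $h^2\le\gamma\tau\le\theta_0\varepsilon^2$ and the scalar mass multiplier is projected onto $[-\gamma,\gamma]$, the iteration finds the exact discrete solution for all data and all initial active sets. If $h^2\le\gamma\tau\le\eta_0^2\varepsilon^4$, the original method does so for all data and for an explicit class of initial sets, which contains the empty sets. The constants $\theta_0,\eta_0$ depend only on the domain and the mass. We also bound the number of iterations, by a polynomial in $1/h$ on quasi-uniform meshes.

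**Key words:** Allen-Cahn variational inequality, mass constraint, primal-dual active set methods, global convergence, discrete capacity.

**AMS subject classification.** 65K15, 90C33, 90C53, 49M15, 65M60

## 1 Introduction

Phase field models of Allen-Cahn type replace a moving interface by a layer with width of order $\varepsilon$, across which an order parameter $u$ passes from $-1$ to $1$. For the double obstacle potential, see [6], the energy is

$$E(u)=\int_\Omega\left(\tfrac{\gamma\varepsilon}{2}|\nabla u|^2+\tfrac{\gamma}{2\varepsilon}(1-u^2)\right)dx,\qquad |u|\le1,$$

with $\gamma>0$. If the mean value $m\in(-1,1)$ of $u$ is prescribed, an implicit Euler step of length $\tau$ for the $L^2$-gradient flow takes the following form.

$(\mathbf P_m^\tau)$ *Let $\mathcal K^m$ consist of the functions $\chi\in H^1(\Omega)$ with $|\chi|\le1$ and mean value $m$. For $u^{n-1}\in\mathcal K^m$ find $u\in\mathcal K^m$ with*

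$$\left(\tfrac\varepsilon\tau(u-u^{n-1})-\tfrac\gamma\varepsilon u,\chi-u\right)+\gamma\varepsilon(\nabla u,\nabla(\chi-u))\ge0\qquad\forall\chi\in\mathcal K^m.$$

Blank, Garcke, Sarbu and Styles [5] solve the finite element version of this problem with a primal-dual active set method, called PDAS-I. Their Theorem 4.1 gives local superlinear convergence if $\tau$ is small and the solution has an inactive node. They point out that the radius of convergence is unknown, and that it might be too small to allow any error in the initial active sets [5, Remark 4.2]. They also show that with two obstacles the iterates can oscillate if the parameter $c$ of the method is small. The choice of $c$ is also discussed in [2].

Global results are available in other settings. Hintermüller, Ito and Kunisch [12] treat one obstacle and an M-matrix, Ito and Kunisch [14] use diagonal dominance conditions, and Bokanowski, Maroso and Zidani [7] solve double obstacle problems by a nested iteration. These results do not include a mass constraint. That constraint couples all nodes and destroys the M-matrix structure. Even for a diagonal matrix, Newton's method for the mass multiplier is used with a safeguard against cycling [8]. For more general convex problems, convergence is enforced by line searches or auxiliary subproblems [9, 10, 13]. We know of no global result for the full-step iteration applied to $(\mathbf P_m^\tau)$.

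The aim of this paper is to prove such a result. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a convex polyhedron with a non-obtuse triangulation of size $h$. Let $\varepsilon\le1$, and let $c$ be at least the largest diagonal entry of the discrete operator. Theorem 3.1 states the following for every admissible discrete $u^{n-1}$.

* If $h^2\le\gamma\tau\le\theta_0\varepsilon^2$, the method terminates at the solution from **all** initial active sets, provided that the scalar mass multiplier is projected onto $[-\gamma,\gamma]$.
* If $h^2\le\gamma\tau\le\eta_0^2\varepsilon^4$, the **unmodified** method terminates at the solution from an explicit class of initial sets. The empty sets belong to this class.

Neither shape regularity nor strict complementarity is assumed. Our bound on the number of iterations grows under mesh refinement. Some growth has to be expected, see [5, Section 4.4] and [17].

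The proof regards the total forces exerted by the two obstacles as functions of the mass multiplier. At a fixed multiplier, an update of the active sets decreases neither force. The mass constraint says that the two forces, suitably tilted, are equal. If the sum of the capacities of the two phases is less than $|\Omega|$, the tilted forces have slopes of opposite sign, and the height of their intersection is a merit function. A Harnack-type estimate then verifies the capacity condition for all data.

Several tools come from earlier work. Treating the two obstacles separately is suggested by the theory of Dynkin games [4]. Lemma 3.2 is an analogue of policy improvement in Howard's algorithm, cf. [7]. The counting argument in the proof of Theorem 3.2 follows Ye [18] and Hansen, Miltersen and Zwick [11]. Section 4 uses Stampacchia's truncation method [15] and Moser's logarithmic estimate [16].

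Section 2 introduces the discretization and the algorithms. Section 3 contains the convergence theory, and Section 4 the capacity estimate. In Section 5 we give a strictly convex example, outside our hypotheses, on which both algorithms cycle.

## 2 Finite element approximation

### 2.1 Notation

Let $\mathcal T_h$ be a conforming simplicial triangulation of $\Omega$ with maximal element diameter $h$. Its nodes are $p_j$, $j\in\mathcal J$, and $N:=\#\mathcal J$. The space $S_h$ of continuous piecewise linear functions has the nodal basis $\chi_j$. We identify $y\in S_h$ with its nodal values $y_j$, and nonlinear operations on $S_h$ are carried out node by node. We write

$$m_j=(1,\chi_j),\qquad a_{ij}=(\nabla\chi_i,\nabla\chi_j),\qquad (y,z)_h=\sum_jm_jy_jz_j,\qquad(\Delta_hy)_j=-\frac1{m_j}\sum_ia_{ij}y_i .$$

The norms belonging to $(\cdot,\cdot)_h$ and to the $L^2$-product $(\cdot,\cdot)$ are $\|\cdot\|_h$ and $\|\cdot\|$. We set $\mathcal K_h^m:=\mathcal K^m\cap S_h$ and $c_d:=d(d+1)$. The following is assumed throughout.

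$(\mathcal A)$ *$\Omega\subset\mathbb R^d$, $d\le3$, is a bounded convex polyhedron, $|m|<1$ and $\gamma\tau<\varepsilon^2$. The triangulation is non-obtuse, that is, $\beta^T_{ij}:=-\int_T\nabla\chi_i\cdot\nabla\chi_j\ge0$ for all $T\in\mathcal T_h$ and $i\ne j$.*

For $y\in S_h$ and $T\in\mathcal T_h$ we have

$$\int_T|\nabla y|^2=\sum_{i<j}\beta_{ij}^T(y_i-y_j)^2,\qquad\sum_{i<j}\beta^T_{ij}|p_i-p_j|^2=d\,|T|. \tag{1}$$

The second identity follows by applying the first to the coordinate functions.

We fix $w:=u_h^{n-1}\in\mathcal K^m_h$ and put

$$\sigma:=\frac{\varepsilon^2}{\tau}-\gamma,\qquad\theta:=\frac{\gamma\tau}{\varepsilon^2},\qquad\ell^2:=\frac{\gamma\varepsilon^2}\sigma=\frac{\gamma\tau}{1-\theta},\qquad g:=(\sigma+\gamma)w,\qquad L:=\sigma(1-\ell^2\Delta_h).$$

The operator $L$ is self-adjoint and positive definite for $(\cdot,\cdot)_h$, and $L1=\sigma$. By $(\mathcal A)$ it has the form

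$$(Ly)_j=\kappa_jy_j-\sum_{i\ne j}b_{ji}y_i,\qquad b_{ji}\ge0,\qquad\kappa_j=\sigma+\sum_{i\ne j}b_{ji}. \tag{2}$$

Its largest diagonal entry is

$$\kappa:=\max_j\kappa_j=\frac{\varepsilon^2}\tau-\gamma+\gamma\varepsilon^2\max_j\frac{a_{jj}}{m_j}.$$

Evaluating (2) at a positive maximum gives the *maximum principle*: if $Ly\le0$ on $\mathcal I\subset\mathcal J$ and $y\le M$ on $\mathcal J\setminus\mathcal I$ with $M\ge0$, then $y\le M$ everywhere. The same holds for every operator $a-b\Delta_h$ with $a,b>0$.

### 2.2 The discrete problem and the PDAS-algorithms

In this notation the discrete system [5, (36)–(39)] reads as follows.

$(\mathbf Q^\tau_{m,h})$ *Find $u,\mu\in S_h$ and $\lambda\in\mathbb R$ with*

$$Lu+\mu=g+\lambda,\qquad(u-w,1)_h=0,\qquad|u_j|\le1,\quad\mu_ju_j=|\mu_j|\quad\forall j\in\mathcal J .$$

This is the optimality system of a strictly convex quadratic program, so $u$ is unique.

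**Lemma 2.1** *Problem $(\mathbf Q^\tau_{m,h})$ has a solution $(u^*,\mu^*,\lambda^*)$ with $|\lambda^*|\le\gamma$ and $|\mu^*|\le2\gamma$.*

Proof: Let $u(\lambda)$ minimize $\frac12(Lu,u)_h-(g+\lambda,u)_h$ subject to $|u|\le1$. It depends continuously on $\lambda$. The function $z:=(L+\gamma)^{-1}g$ satisfies $|z|\le1$ and $(z,1)_h=(w,1)_h$.

At nodes with $u(\gamma)<1$ we have $Lu(\gamma)\ge g+\gamma\ge g-\gamma z=Lz$. At the other nodes $u(\gamma)\ge z$. The maximum principle gives $u(\gamma)\ge z$ everywhere, and in the same way $u(-\gamma)\le z$. Hence $u^*=u(\lambda^*)$ has the required mass for some $\lambda^*\in[-\gamma,\gamma]$.

If $\mu_j^*>0$, then $u^*_j=1$ and $(Lu^*)_j\ge\sigma$, so $\mu^*_j\le g_j+\lambda^*-\sigma\le2\gamma$. The case $\mu_j^*<0$ is symmetric. □

We describe active sets by a *sign vector* $s\in\{-1,0,1\}^{\mathcal J}$, with

$$\mathcal A^\pm(s)=\{j:s_j=\pm1\},\qquad\mathcal I(s)=\{j:s_j=0\}.$$

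For $\lambda\in\mathbb R$ let $(u_s(\lambda),\mu_s(\lambda))$ be the unique solution of

$$Lu+\mu=g+\lambda,\qquad u=\pm1\ \text{ on }\mathcal A^\pm(s),\qquad\mu=0\ \text{ on }\mathcal I(s). \tag{3}$$

For a parameter $c>0$, the *update of $s$ at $\lambda$* is the sign vector $s'$ obtained from this solution by

$$\mathcal A^\pm(s')=\{j:\pm(u_j+\mu_j/c)>1\}. \tag{4}$$

We fix the solution from Lemma 2.1 and put $s^*:=\operatorname{sign}\mu^*$, where $\operatorname{sign}0=0$. Then $(u^*,\mu^*)$ solves (3) for $(s^*,\lambda^*)$, and $s^*$ is its own update at $\lambda^*$.

The mass defect $\mathcal M_s(\lambda):=(u_s(\lambda)-w,1)_h$ is affine in $\lambda$. It is strictly increasing if $\mathcal I(s)\neq\emptyset$, and constant otherwise. Given a bound $\Gamma\in[\gamma,\infty]$, we define a number $\lambda_s$ as follows.

* If $\mathcal I(s)\ne\emptyset$, then $\lambda_s$ is the projection onto $[-\Gamma,\Gamma]$ of the zero of $\mathcal M_s$.
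* If $\mathcal I(s)=\emptyset$ and $\Gamma<\infty$, then $\lambda_s:=-\Gamma\operatorname{sign}\mathcal M_s$.

In both cases

$$\lambda_s>-\Gamma\ \Rightarrow\ \mathcal M_s(\lambda_s)\le0,\qquad\lambda_s<\Gamma\ \Rightarrow\ \mathcal M_s(\lambda_s)\ge0. \tag{5}$$

**Primal-dual active set algorithm with bound $\Gamma$:**

0. *Choose a sign vector $s^0$ and let $k=0$.*
1. *Compute $\lambda^k=\lambda_{s^k}$ and the solution $(u^k,\mu^k)$ of (3) for $(s^k,\lambda^k)$.*
2. *Let $s^{k+1}$ be the update (4) of $s^k$ at $\lambda^k$.*
3. *Stop if $s^{k+1}=s^k$. Otherwise increase $k$ by one and return to 1.*

For $\Gamma=\infty$ this is **PDAS-I** of [5], which is defined only while the inactive set is non-empty. For $\Gamma<\infty$ we call it **PDAS-P**. In either case a step needs two solves with the same positive definite matrix on the inactive set. An iterate of PDAS-P may have the wrong mass if $|\lambda^k|=\Gamma$.

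## 3 Convergence of the PDAS-algorithms

### 3.1 Statement of the results

The results involve the smoothed datum

$$v:=(1-\ell^2\Delta_h)^{-1}w .$$

It satisfies $|v|\le1$ and $(v,1)_h=m|\Omega|$. For $R>1$ let

$$k_*(R):=N+2+2N\lceil R\log(RN)\rceil .$$

**Theorem 3.1** *There are constants $\theta_0,\eta_0,C>0$, depending only on $\Omega$ and $m$, with the following property. Let $(\mathcal A)$ hold, and let $\varepsilon\le1$, $h^2\le\gamma\tau$, $c\ge\kappa$ and $u_h^{n-1}\in\mathcal K_h^m$.*

*i) If $\gamma\tau\le\theta_0\varepsilon^2$, then PDAS-P with $\Gamma=\gamma$ stops at a solution of $(\mathbf Q^\tau_{m,h})$ for every $s^0$.*

*ii) If $\gamma\tau\le\eta_0^2\varepsilon^4$, then PDAS-I is well defined and stops at a solution of $(\mathbf Q^\tau_{m,h})$ for every $s^0$ with*

$$\pm v\ge1-\eta_0\sqrt{\gamma\tau}\quad\text{on }\mathcal A^\pm(s^0).$$

*This includes $s^0=0$.*

*In both cases the algorithm stops with $k\le k_*(R)$, where $R=C\sqrt{\gamma\tau}\,\max_j(a_{jj}/m_j)$.*

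We derive this from two criteria with explicit constants. The *capacity* of $B\subset\mathcal J$ is

$$\operatorname{cap}(B):=\min\{\|y\|_h^2+\ell^2\|\nabla y\|^2:\ y\in S_h,\ y=1\text{ on }B\}\in[0,|\Omega|].$$

For a level $\alpha>0$ we set

$$B^\pm:=\{j:\pm v_j>1-\alpha\},\qquad\rho(\alpha):=1-\frac{\operatorname{cap}(B^+)+\operatorname{cap}(B^-)}{|\Omega|},\qquad\Gamma_\alpha:=\alpha(\sigma+\gamma)-\gamma. \tag{6}$$

Note that $\rho(\alpha)\le1$, and that $\Gamma_\alpha\ge\gamma$ is equivalent to $\alpha\ge2\theta$.

**Theorem 3.2** *Let $(\mathcal A)$ hold, and let $c\ge\kappa$, $\alpha\ge2\theta$ and $\rho:=\rho(\alpha)>0$. Then PDAS-P with $\gamma\le\Gamma\le\Gamma_\alpha$ stops at a solution of $(\mathbf Q^\tau_{m,h})$ for every $s^0$. It does so with $k\le k_*(R)$, where*

$$R:=\frac{6\kappa}{\rho\sigma}. \tag{7}$$

**Theorem 3.3** *Let $(\mathcal A)$ hold and $c\ge\kappa$. Suppose that $\alpha\in(0,1]$ and $\eta\ge0$ satisfy*

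$$30\,\theta+12\,\eta\le\alpha\,\rho(\alpha), \tag{8}$$

*and that $\pm v\ge1-\eta$ on $\mathcal A^\pm(s^0)$. Then PDAS-I is well defined and stops at a solution of $(\mathbf Q^\tau_{m,h})$ with $k\le k_*(R)$, where $R$ is given by (7).*

Proof of Theorem 3.1: Theorem 4.1 below provides $\alpha_0,\rho_0\in(0,1)$, depending only on $\Omega$ and $m$, such that $\rho(\alpha_0)\ge\rho_0\ell$ whenever $h\le\ell\le1$. Put

$$\theta_0:=\alpha_0/2,\qquad\eta_0:=\alpha_0\rho_0/42 .$$

In both parts $\theta\le\frac12$. Hence $h\le\sqrt{\gamma\tau}\le\ell\le\varepsilon\le1$ and $\ell^2\le2\gamma\tau$.

Part i) is Theorem 3.2 with $\alpha=\alpha_0$. In part ii) let $\eta:=\eta_0\sqrt{\gamma\tau}$. The time step restriction gives $\theta\le\eta$, so

$$30\theta+12\eta\le42\eta_0\ell\le\alpha_0\rho(\alpha_0),$$

and Theorem 3.3 applies.

Finally, $|\nabla\chi_j|\ge1/h$ on the support of $\chi_j$. Thus $H:=\max_j(a_{jj}/m_j)\ge h^{-2}\ge\ell^{-2}$, and the number in (7) satisfies

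$$\frac{6(1+\ell^2H)}{\rho(\alpha_0)}\le\frac{12\,\ell H}{\rho_0}\le\frac{12\sqrt2}{\rho_0}\sqrt{\gamma\tau}\,H .\qquad\square$$

For the rest of this section we fix $c\ge\kappa$ and $\alpha\ge2\theta$, and write

$$\mathcal S:=\{s:\ \mathcal A^+(s)\subset B^+,\ \mathcal A^-(s)\subset B^-\}.$$

### 3.2 Location of the active sets

**Lemma 3.1** *If $s\in\mathcal S$ and $|\lambda|\le\Gamma_\alpha$, the update of $s$ at $\lambda$ belongs to $\mathcal S$. Any $N+1$ successive updates at multipliers in $[-\Gamma_\alpha,\Gamma_\alpha]$ take an arbitrary sign vector into $\mathcal S$. In particular $s^*\in\mathcal S$.*

Proof: By symmetry it suffices to consider $\mathcal A^+$. The function

$$U:=L^{-1}(g+\Gamma_\alpha)=\frac{(\sigma+\gamma)v+\Gamma_\alpha}\sigma$$

satisfies $U\ge-1$ and $\{U>1\}=B^+$. Define

$$M(s):=\max\big(\{0\}\cup\{1-U_j:j\in\mathcal A^+(s)\}\big).$$

Let $(u,\mu)$ solve (3) with $|\lambda|\le\Gamma_\alpha$. Then $L(u-U)\le0$ on $\mathcal I(s)$, and $u-U\le M(s)$ at the active nodes. Hence $u\le U+M(s)$ everywhere.

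Let $s'$ be the update and $j\in\mathcal A^+(s')$. Either $\mu_j=0$, or $u_j=\pm1$ and $\mu_j>0$. Since $c\ge\kappa_j$, we obtain from (2) and (3)

$$1<u_j+\frac{\mu_j}{\kappa_j}=\frac1{\kappa_j}\Big(g_j+\lambda+\sum_{i\ne j}b_{ji}u_i\Big)\le U_j+M(s).$$

If $M(s)=0$, this gives $\mathcal A^+(s')\subset B^+$ and $M(s')=0$, which proves the first claim. If $M(s)>0$, it gives $M(s')<M(s)$. As $M$ takes at most $N$ positive values, the second claim follows. The last claim holds because $s^*$ is its own update at $\lambda^*$. □

### 3.3 The forces exerted by the obstacles

For a sign vector $s$ define $\omega_s^\pm\in S_h$ by

$$\omega_s^\pm=1\ \text{ on }\mathcal A^\pm(s),\qquad\omega_s^\pm=0\ \text{ on }\mathcal A^\mp(s),\qquad L\omega_s^\pm=0\ \text{ on }\mathcal I(s).$$

The maximum principle gives $0\le\omega_s^\pm\le1$. From (2) we then obtain

$$\begin{aligned}\sigma\le L\omega^\pm_s&\le\kappa&&\text{on }\mathcal A^\pm(s),\\ 0\le-L\omega^\pm_s&\le\kappa-\sigma&&\text{on }\mathcal A^\mp(s),\\ \omega_s^\pm&\le1-\sigma/\kappa&&\text{on }\mathcal I(s).\end{aligned} \tag{9}$$

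The total forces of the two obstacles are

$$P_s^\pm(\lambda):=\pm\sum_{j\in\mathcal A^\pm(s)}m_j\,\mu_s(\lambda)_j=\pm(\omega_s^\pm,\mu_s(\lambda))_h .$$

We use two measures of error. The first is the residual of the solution $(u,\mu)$ of (3):

$$r(s,\lambda):=\sum_jm_jr_j,\qquad r_j:=\kappa(|u_j|-1)_++(-s_j\mu_j)_+ .$$

The second compares $s$ with $s^*$:

$$e(s):=\sum_jm_je_j(s_j),\qquad e_j(\xi):=\begin{cases}0&\text{if }\xi=s_j^*,\\|\mu_j^*|+\kappa\,|\xi|\,|\xi-u_j^*|&\text{if }\xi\ne s_j^*.\end{cases}$$

**Lemma 3.2** *Let $s,t$ be sign vectors, let $\lambda\in\mathbb R$, and put $Z^\pm:=P_t^\pm(\lambda)-P^\pm_s(\lambda)$.*

*i) We have $Z^\pm\le r(s,\lambda)$.*

*ii) If $t$ is the update of $s$ at $\lambda$, then $Z^\pm\ge0$ and $Z^++Z^-\ge\frac\sigma\kappa r(s,\lambda)$.*

*iii) If $(s,\lambda)=(s^*,\lambda^*)$, then $0\le-Z^\pm\le e(t)$ and $-(Z^++Z^-)\ge\frac\sigma\kappa e(t)$.*

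Proof: Write $(u,\mu)=(u_s(\lambda),\mu_s(\lambda))$ and $\omega^\pm=\omega_t^\pm$. We test $\mu_t(\lambda)-\mu=L(u-u_t(\lambda))$ with $\omega^\pm$ and use that $L\omega^\pm$ vanishes on $\mathcal I(t)$. This gives $Z^\pm=\sum_jm_jz_j^\pm$ with

$$z_j^\pm=\pm\Big[\big(\omega_j^\pm-\mathbf 1_{\{s_j=\pm1\}}\big)\mu_j+(L\omega^\pm)_j(u_j-t_j)\Big].$$

If $s_j=t_j$, then $z_j^\pm=0$. Up to exchanging the obstacles, three cases remain:

| $(s_j,t_j)$ | $z_j^+$ | $z_j^-$ |
|---|---|---|
| $(0,1)$ | $(L\omega^+)_j(u_j-1)$ | $-(L\omega^-)_j(u_j-1)$ |
| $(1,0)$ | $-(1-\omega_j^+)\mu_j$ | $-\omega_j^-\mu_j$ |
| $(1,-1)$ | $-\mu_j+2(L\omega^+)_j$ | $-\mu_j-2(L\omega^-)_j$ |

By (9) the three rows can be written as

$$z_j^\pm=a^\pm\kappa(u_j-1),\qquad z_j^\pm=-a^\pm\mu_j,\qquad z_j^\pm=-\mu_j-2\kappa a^\pm .$$

In each row $a^\pm\in[0,1]$ and $a^++a^-\ge\sigma/\kappa$. In the third row we also have $a^++a^-\le2-\sigma/\kappa$.

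i) In every row $z_j^\pm\le r_j$.

ii) If $s_j=t_j$, then $r_j=0$. In the first two rows $z_j^\pm=a^\pm r_j$. In the third row (4) gives $r_j=-\mu_j>2c\ge2\kappa$, so $z_j^\pm\ge(1-a^\pm)r_j$. In all cases $z_j^\pm\ge0$ and $z_j^++z_j^-\ge\frac\sigma\kappa r_j$.

iii) In the first two rows $-z_j^\pm=a^\pm e_j(t_j)$. In the third row $\mu_j^*>0$ and $e_j(t_j)=\mu_j^*+2\kappa$, so $a^\pm e_j(t_j)\le-z_j^\pm\le e_j(t_j)$.

Summation over $j$ proves the three claims. □

### 3.4 A merit function

Let $\omega_B$ be the minimizer in the definition of $\operatorname{cap}(B)$. It equals $\omega_s^+$ for $s=\mathbf 1_B$. Thus $L\omega_B\ge0$ everywhere, $L\omega_B=0$ outside $B$, and

$$\operatorname{cap}(B)=\sigma^{-1}(L\omega_B,\omega_B)_h=\sigma^{-1}(L\omega_B,1)_h=(\omega_B,1)_h. \tag{10}$$

For $s\in\mathcal S$ the maximum principle gives $\omega_s^\pm\le\omega_{B^\pm}$. Therefore

$$0\le(\omega_s^\pm,1)_h\le\operatorname{cap}(B^\pm)\qquad\forall s\in\mathcal S. \tag{11}$$

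**Lemma 3.3** *Let $\rho:=\rho(\alpha)>0$, let $R$ be given by (7), and let $\Gamma\in[\gamma,\infty]$. Then $\mathcal I(s)\ne\emptyset$ for all $s\in\mathcal S$, and there is a function $D:\mathcal S\to[0,\infty)$ with the following properties.*

*i) For all $s\in\mathcal S$,*

$$e(s)/R\le D(s)\le\max_\pm\big(P^\pm_{s^*}(\lambda^*)-P^\pm_s(\lambda^*)\big)\le e(s).$$

*ii) If $s$ and its update $s'$ at $\lambda_s$ belong to $\mathcal S$, then $D(s')\le(1-1/R)D(s)$.*

*iii) If $\Gamma=\infty$, then $|\lambda_s-\lambda^*|\le4D(s)/(\rho|\Omega|)$ for all $s\in\mathcal S$.*

Proof: If $\mathcal I(s)=\emptyset$, then $\omega_s^++\omega_s^-=1$. For $s\in\mathcal S$ this contradicts (11) and $\rho>0$.

Put $V^\pm:=\operatorname{cap}(B^\pm)+\frac12\rho|\Omega|$, so that $V^++V^-=|\Omega|$. Define the affine functions

$$F_s^+(\lambda):=P_s^+(\lambda)-V^+\lambda,\qquad F_s^-(\lambda):=P^-_s(\lambda)+V^-\lambda+\gamma m|\Omega| .$$

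Testing (3) with $1$ gives $F_s^--F_s^+=\sigma\mathcal M_s$.

We have $\pm P_s^\pm(\lambda)=(\omega_s^\pm,g+\lambda)_h-(L\omega_s^\pm,u_s(\lambda))_h$. The last term involves only active nodes and does not depend on $\lambda$. Hence $P_s^\pm$ has slope $\pm(\omega_s^\pm,1)_h$. By (11), the slopes of $-F_s^+$ and $F_s^-$ lie in $[\frac12\rho|\Omega|,|\Omega|]$ for all $s\in\mathcal S$.

With $\delta:=\rho/6$ we set

$$G_s^\pm:=(1-\delta)F_s^\pm+\delta F_s^\mp .$$

Since $(1-\delta)\rho/2-\delta\ge\rho/4$, we have for $s\in\mathcal S$

$$(G_s^+)'\le-\tfrac14\rho|\Omega|,\qquad(G_s^-)'\ge\tfrac14\rho|\Omega|,\qquad G_s^--G_s^+=(1-2\delta)\sigma\mathcal M_s. \tag{12}$$

In the notation of Lemma 3.2,

$$G_t^\pm(\lambda)-G_s^\pm(\lambda)=(1-\delta)Z^\pm+\delta Z^\mp,\qquad\delta\sigma/\kappa=1/R. \tag{13}$$

Now define

$$\Phi(s):=\max_\pm G_s^\pm(\lambda_s),\qquad D(s):=\Phi(s^*)-\Phi(s).$$

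Recall that $s^*\in\mathcal S$. Hence $\lambda_{s^*}=\lambda^*$ and $\Phi(s^*)=G^+_{s^*}(\lambda^*)=G^-_{s^*}(\lambda^*)$.

Let $s,t\in\mathcal S$ and $a\in\mathbb R$ satisfy $G_t^\pm(\lambda_s)\ge G_s^\pm(\lambda_s)+a$ for both signs. We claim that

$$\max_\pm G_t^\pm(\lambda)\ge\Phi(s)+a\qquad\text{for all }\lambda\in\mathbb R\text{ with }|\lambda|\le\Gamma. \tag{14}$$

This is clear for $\lambda=\lambda_s$. If $\lambda<\lambda_s$, then $\lambda_s>-\Gamma$, and (5) and (12) give $\Phi(s)=G_s^+(\lambda_s)$. Since $G_t^+$ decreases,

$$G_t^+(\lambda)\ge G_t^+(\lambda_s)\ge\Phi(s)+a .$$

For $\lambda>\lambda_s$ the same argument applies to $G^-$. This proves (14).

i) Use (14) with $t=s$ and $a=0$, and then (13) and Lemma 3.2 iii). We obtain

$$\Phi(s)\le\max_\pm G_s^\pm(\lambda^*)\le\Phi(s^*)-e(s)/R, \tag{15}$$

which is the first inequality. The opposite slopes in (12) give $\Phi(s)\ge\min_\pm G_s^\pm(\lambda^*)$. Together with (13) this yields the second inequality. The third is contained in Lemma 3.2 iii).

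ii) Let $r:=r(s,\lambda_s)$. By (13) and Lemma 3.2 ii), we can use (14) with $t=s'$, $a=r/R$ and $\lambda=\lambda_{s'}$. This gives $D(s')\le D(s)-r/R$. On the other hand, (12), (13) and Lemma 3.2 i) give

$$\Phi(s^*)\le\max_\pm G_{s^*}^\pm(\lambda_s)\le\Phi(s)+r .$$

Thus $r\ge D(s)$, and ii) follows.

iii) For $\Gamma=\infty$ both $G_s^+(\lambda_s)$ and $G_s^-(\lambda_s)$ equal $\Phi(s)$. By (12) and (15),

$$\Phi(s)+\tfrac14\rho|\Omega|\,|\lambda_s-\lambda^*|\le\max_\pm G_s^\pm(\lambda^*)\le\Phi(s^*).\qquad\square$$

### 3.5 Finite termination

Proof of Theorem 3.2: We consider the infinite sequence $(s^k)$ obtained by ignoring the stopping test. By Lemma 3.1, $s^k\in\mathcal S$ for $k\ge N+1$. Put $n_0:=\lceil R\log(RN)\rceil$.

Suppose that $k\ge N+1$ and $e(s^k)>0$. Choose $j$ with $m_je_j(s_j^k)\ge e(s^k)/N$. For every $i\ge k+n_0$, Lemma 3.3 gives

$$e(s^i)\le RD(s^i)\le R(1-1/R)^{n_0}e(s^k)<e(s^k)/N .$$

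Hence $s_j^i\ne s_j^k$ for all $i\ge k+n_0$.

The pairs $(j,s_j^k)$ chosen at the times $k=N+1+\nu n_0$, $\nu=0,1,\dots$, are therefore distinct. Each has $s_j^k\ne s_j^*$, and there are only $2N$ such pairs. It follows that $e(s^k)=0$ for some $k$ with $N+1\le k\le N+1+2Nn_0$.

By the definition of $e$, the pair $(u^*,\mu^*)$ then solves (3) for $(s^k,\lambda^*)$. Thus $\mathcal M_{s^k}(\lambda^*)=0$. Since $\mathcal I(s^k)\neq\emptyset$, we get $(u^k,\mu^k,\lambda^k)=(u^*,\mu^*,\lambda^*)$ and $s^{k+1}=s^{k+2}=s^*$. The stopping test is met at the index $k+1\le k_*(R)$ at the latest. From the first index at which it is met the sequence is constant, so the iterate at that index is already this solution. □

Proof of Theorem 3.3: Condition (8) implies $\rho:=\rho(\alpha)>0$, $\alpha\ge2\theta$, $\eta<\alpha$ and $\eta\le\frac1{12}$. In particular $s:=s^0\in\mathcal S$. We use Lemma 3.3 with $\Gamma=\infty$ and first estimate $D(s)$.

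The function $U^*:=L^{-1}(g+\lambda^*)=v+(\gamma v+\lambda^*)/\sigma$ satisfies $|U^*_j-s_j|\le\eta+2\gamma/\sigma$ at the active nodes. Since $\mu_s(\lambda^*)=L(U^*-u_s(\lambda^*))$, we have

$$|P_s^+(\lambda^*)|=|(L\omega_s^+,U^*-u_s(\lambda^*))_h|\le\Big(\eta+\frac{2\gamma}\sigma\Big)(|L\omega_s^+|,1)_h .$$

By (9), the positive part of $L\omega_s^+$ has integral $(L\omega_s^+,\omega_s^+)_h$. Moreover $(L\omega_s^+,1)_h=\sigma(\omega_s^+,1)_h\ge0$. Hence

$$(|L\omega_s^+|,1)_h\le2(L\omega_s^+,\omega_s^+)_h .$$

The function $\omega_s^+$ minimizes $(Ly,y)_h$ among all $y$ with the same values at the active nodes. One such function is $y=\min(1,(v+\frac12)_+)$. By (1),

$$\ell^2\|\nabla y\|^2\le\ell^2\|\nabla v\|^2=(w-v,v)_h\le\tfrac14|\Omega| .$$

Thus $(L\omega_s^+,\omega_s^+)_h\le\frac54\sigma|\Omega|$ and $|P_s^+(\lambda^*)|\le(\frac52\sigma\eta+5\gamma)|\Omega|$. The same bound holds for $P_s^-$. Lemma 2.1 gives $P^\pm_{s^*}(\lambda^*)\le2\gamma|\Omega|$. By Lemma 3.3 i) we arrive at

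$$D(s^0)\le(7\gamma+3\sigma\eta)|\Omega| .$$

Assume inductively that $s^k\in\mathcal S$ and $D(s^k)\le D(s^0)$. Then $\mathcal I(s^k)\ne\emptyset$, so the step is well defined. Lemma 3.3 iii) and (8) give

$$|\lambda^k|+\gamma\le2\gamma+\frac{28\gamma+12\sigma\eta}\rho\le(\sigma+\gamma)\frac{30\theta+12\eta}\rho\le\alpha(\sigma+\gamma).$$

This says that $|\lambda^k|\le\Gamma_\alpha$. Lemma 3.1 now gives $s^{k+1}\in\mathcal S$, and Lemma 3.3 ii) gives $D(s^{k+1})\le D(s^0)$. This completes the induction.

Thus PDAS-I has the same iterates as PDAS-P with $\Gamma=\Gamma_\alpha$, and Theorem 3.2 applies. □

**Remark 3.1** *i) By (10), $\rho(\alpha)$ can be computed before the iteration starts, using three linear solves. The proofs of Theorems 3.2 and 3.3 use the geometric part of $(\mathcal A)$ only through $a_{ij}\le0$ for $i\ne j$. They do not need convexity, $d\le3$, or a relation between $h$ and $\tau$.*

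*ii) The active sets of the previous time step lie in $\{w=\pm1\}$. Since $v-w=\ell^2(1-\ell^2\Delta_h)^{-1}\Delta_hw$, they are admissible in Theorem 3.1 ii) if $2\sqrt{\gamma\tau}\,\|\Delta_hw\|_\infty\le\eta_0$.*

*iii) The semi-implicit scheme of [5, Remark 4.4] is $(\mathbf Q^{\tau'}_{m,h})$ with $\tau'=\tau/(1+\gamma\tau/\varepsilon^2)$. The theorems apply to it with $\tau'$ in place of $\tau$.*

## 4 The capacity of the phases

This section proves the estimate used for Theorem 3.1. It requires no smoothness of $w$.

**Theorem 4.1** *There are $\alpha_0,\rho_0\in(0,1)$, depending only on $\Omega$ and $m$, such that $(\mathcal A)$ and $h\le\ell\le1$ imply*

$$\rho(\alpha_0)\ge\rho_0\,\ell\qquad\text{for every }w\in\mathcal K_h^m .$$

Proof: Take $\alpha_1$ from Lemma 4.2 below with $K=\pi\sqrt{c_d}+3$, and put $\alpha_0:=\min(\alpha_1,\frac12(1-|m|))$. Then Lemma 4.1 applies and gives the claim with $\rho_0=(1-|m|)/(4+4C_\Omega)$. □

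Here $C_\Omega$ is the constant in the Poincaré inequality $\|\phi-\bar\phi\|_{L^1(\Omega)}\le C_\Omega\|\nabla\phi\|_{L^1(\Omega)}$, where $\bar\phi$ is the mean value. In what follows, index sets are identified with the corresponding sets of nodes, and the distance to the empty set is infinite.

**Lemma 4.1** *If $0<\alpha\le\frac12(1-|m|)$ and $\operatorname{dist}(B^+,B^-)\ge(\pi\sqrt{c_d}+1)\ell+2h$, then*

$$\rho(\alpha)\ge\frac{1-|m|}4\cdot\frac{\ell}{\ell+C_\Omega}.$$

Proof: Write $\rho=\rho(\alpha)$ and $c_{\min}:=\min_\pm\operatorname{cap}(B^\pm)$. We have $L(1\pm v)\ge0$ everywhere and $1\pm v>2-\alpha$ on $B^\pm$. The maximum principle gives $\omega_{B^\pm}\le(1\pm v)/(2-\alpha)$. By (10),

$$\operatorname{cap}(B^\pm)\le\frac{1+|m|}{2-\alpha}|\Omega|\le\Big(1-\frac{1-|m|}4\Big)|\Omega| .$$

Consequently

$$\rho|\Omega|\ge\tfrac14(1-|m|)|\Omega|-c_{\min}. \tag{16}$$

We show that also

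$$\rho|\Omega|\ge\ell\,c_{\min}/C_\Omega. \tag{17}$$

The lemma follows by eliminating $c_{\min}$ from (16) and (17).

Inequality (17) is clear if one of the sets $B^\pm$ is empty. Otherwise define $y^\pm\in S_h$ by

$$y_j^\pm=\cos t_j^\pm,\qquad t_j^\pm=\min\Big(\frac\pi2,\frac{\operatorname{dist}(p_j,B^\pm)}{\sqrt{c_d}\,\ell}\Big).$$

Omitting the sign, we have for any two vertices $p_i,p_j$ of an element $T$

$$(y_i-y_j)^2\le\frac{|p_i-p_j|^2}{c_d\ell^2}\max_{p_l\in\overline T}\sin^2t_l\le\frac{|p_i-p_j|^2}{c_d\ell^2}\sum_{p_l\in\overline T}(1-y_l^2).$$

With (1) this yields

$$\frac{|T|}{d+1}\sum_{p_l\in\overline T}y_l^2+\ell^2\int_T|\nabla y|^2\le|T| .$$

Summing over the elements in $S^\pm:=\operatorname{supp}y^\pm$ gives $\operatorname{cap}(B^\pm)\le|S^\pm|$.

The set $S^\pm$ lies within distance $\frac\pi2\sqrt{c_d}\,\ell+h$ of $B^\pm$, so $\operatorname{dist}(S^+,S^-)\ge\ell$. The Lipschitz function $\phi(x):=\min(1,\operatorname{dist}(x,S^+)/\ell)$ equals $0$ on $S^+$ and $1$ on $S^-$. Therefore

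$$c_{\min}\le\bar\phi\,|S^+|+(1-\bar\phi)|S^-|\le\|\phi-\bar\phi\|_{L^1(\Omega)}\le\frac{C_\Omega}\ell\big(|\Omega|-|S^+|-|S^-|\big)\le\frac{C_\Omega}\ell\rho|\Omega| .$$

This is (17). □

The next proof uses two published inequalities. For $d\le3$ and a domain with the cone condition, $H^1$ embeds into $L^6$ with a constant depending only on $d$ and the cone [1, Theorem 4.12]. On a bounded convex domain $\Omega'$ one has $\|\phi-\bar\phi\|_{L^2(\Omega')}\le\pi^{-1}\operatorname{diam}(\Omega')\|\nabla\phi\|_{L^2(\Omega')}$ for all $\phi\in H^1(\Omega')$, see [3].

**Lemma 4.2** *For each $K>0$ there is $\alpha_1=\alpha_1(\Omega,K)>0$ such that $h\le\ell\le1$ and $0<\alpha\le\alpha_1$ imply $\operatorname{dist}(B^+,B^-)>K\ell$.*

Proof: We divide all lengths by $\ell$ and keep the notation. Then $h\le1$ and $(1-\Delta_h)v=w$. The rescaled domain satisfies the cone condition with the same cone as the original one, because it is a dilation by a factor of at least one.

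The functions $f^\pm:=1\mp v$ are non-negative and satisfy $(1-\Delta_h)f^\pm\ge0$. They are in fact positive. A zero at a node $j$ would spread to all nodes $i$ with $a_{ij}<0$. These edges form a connected graph, since the kernel of the stiffness matrix consists of the constants. We would get $f^\pm=0$, contrary to $|m|<1$.

Let $\mathcal R:=(2-\Delta_h)^{-1}$. This operator preserves order, and $\mathcal R1=\frac12$.

*Step 1: There is $C_1=C_1(\Omega)$ such that $\mathcal RF\le C_1\|F\|_h$ for all $F\in S_h$.*

We may assume $\|F\|_h=1$. Put $y=\mathcal RF$, and for $t\ge0$ let $y^t=(y-t)_+$ and $a(t)=\sum_{y_j>t}m_j$. Lumped and exact $L^p$-norms of affine functions on a simplex are equivalent, with constants depending only on $d$ and $p$. The Sobolev embedding therefore gives

$$\|z\|_{6,h}^2:=\Big(\sum_jm_jz_j^6\Big)^{1/3}\le C_S\big(\|z\|_h^2+\|\nabla z\|^2\big)\qquad\forall z\in S_h,$$

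with $C_S=C_S(\Omega)$. We test the equation for $y$ with $y^t$. By (1), $(\nabla y,\nabla y^t)\ge\|\nabla y^t\|^2$, and so

$$\|y^t\|_{6,h}^2\le C_S(F,y^t)_h\le C_S\|y^t\|_{6,h}\,a(t)^{1/3}.$$

It follows that $a(t')\le C_S^6(t'-t)^{-6}a(t)^2$ for $t'>t$. Also $a(1)\le\|y\|_h^2\le1$. For $t_n=1+4C_S(1-2^{-n})$, induction gives $a(t_n)\le2^{-6n}$. Hence $y\le C_1:=1+4C_S$.

*Step 2: For a node $x$, the function $q\in S_h$ with $q_j=|p_j-x|^2$ satisfies*

$$\Delta_hq\le c_d. \tag{18}$$

Let $\nu$ be the outer normal. We have $\sum_ia_{ij}=0$ and $\sum_ia_{ij}p_i=\int_\Omega\nabla\chi_j=\int_{\partial\Omega}\chi_j\nu$. Thus

$$m_j(\Delta_hq)_j=-\sum_ia_{ij}|p_i-p_j|^2-2\int_{\partial\Omega}\chi_j\,(p_j-x)\cdot\nu .$$

By (1) the first term is at most $d\,|\operatorname{supp}\chi_j|=c_dm_j$. The integral is non-negative, because $\Omega$ is convex and only boundary facets containing $p_j$ contribute. This proves (18).

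*Step 3: A small value of $f^\pm$ at one node forces small values on a set of fixed mass.*

Put $r:=\sqrt{2c_d}$. Let $x\in B^\pm$ and $f=f^\pm$, and define

$$E:=\{j:|p_j-x|\le r,\ f_j<4\alpha\},\qquad E':=\{j:|p_j-x|>r\}.$$

By (18), $(2-\Delta_h)(q+c_d/2)\ge2q\ge2r^2\mathbf 1_{E'}$. Hence $(\mathcal R\mathbf 1_{E'})(x)\le c_d/(4r^2)=\frac18$.

Next, $(2-\Delta_h)f\ge f\ge4\alpha(1-\mathbf 1_E-\mathbf 1_{E'})$. With Step 1 we obtain

$$\alpha>f(x)\ge4\alpha\Big(\frac12-C_1\|\mathbf 1_E\|_h-\frac18\Big).$$

This means that

$$\sum_{j\in E}m_j\ge(8C_1)^{-2}. \tag{19}$$

*Step 4: The logarithmic estimate.*

Suppose that $\alpha<\frac14$ and that there are $x^\pm\in B^\pm$ with $|x^+-x^-|\le K$. Let $E^\pm$ be the corresponding sets from Step 3. Put $r_1:=K+r+1$ and

$$\Omega':=\{x\in\Omega:|x-x^+|<r_1\}.$$

This domain is convex, and its closure contains every element with a vertex in $E^+\cup E^-$.

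Let $\zeta\in S_h$ have the values $\zeta_j=\min(1,(r_1+2-|p_j-x^+|)_+)$. Then $\zeta=1$ on all elements that meet $\Omega'$. Its support lies in a ball of radius $r_1+3$, so (1) gives $\|\zeta\|_h^2+\|\nabla\zeta\|^2\le C_2$ with $C_2=C_2(d,K)$.

For $f=f^\pm$ we test $(1-\Delta_h)f\ge0$ with $\zeta^2/f$ and use the discrete Picone identity

$$(f_i-f_j)\Big(\frac{\zeta_i^2}{f_i}-\frac{\zeta_j^2}{f_j}\Big)=(\zeta_i-\zeta_j)^2-\Big(\zeta_i\sqrt{f_j/f_i}-\zeta_j\sqrt{f_i/f_j}\Big)^2 .$$

The result is

$$\sum_T\sum_{i<j}\beta_{ij}^T\Big(\zeta_i\sqrt{f_j/f_i}-\zeta_j\sqrt{f_i/f_j}\Big)^2\le C_2 .$$

If $\zeta_i=\zeta_j=1$, the square is at least $(\log f_i-\log f_j)^2$, because $|2\sinh(t/2)|\ge|t|$. By (1), the function $\Psi\in S_h$ with $\Psi_j=\log f^-_j-\log f^+_j$ therefore satisfies $\|\nabla\Psi\|_{L^2(\Omega')}^2\le4C_2$.

Let $\bar\Psi$ be its mean value over $\Omega'$. The Poincaré inequality and the equivalence of norms on each element give

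$$\sum_{j\in E^+\cup E^-}m_j(\Psi_j-\bar\Psi)^2\le C_3,\qquad C_3=C_3(d,K).$$

On $E^\pm$ we have $f^\pm<4\alpha$ and $f^\mp>1$, so $\pm\Psi\ge\log\frac1{4\alpha}$. Whatever the sign of $\bar\Psi$, the bound $|\Psi-\bar\Psi|\ge\log\frac1{4\alpha}$ holds on one of the two sets. With (19) we find

$$\log\frac1{4\alpha}\le8C_1\sqrt{C_3}.$$

This fails for $\alpha\le\alpha_1:=\frac18\exp(-8C_1\sqrt{C_3})$. □

## 5 Further features of the method

i) *Resolved interfaces and very small time steps.*

The condition $h^2\le\gamma\tau$ serves to handle rough data. Suppose instead that $|\nabla w|\le L_0/\varepsilon$ and $h\le\varepsilon/(4L_0)$.

The rows of $(1-\ell^2\Delta_h)^{-1}$ are probability vectors. Inequality (18) is scale invariant and does not use $h\le\ell$. It gives $(1-\ell^2\Delta_h)^{-1}q\le q+c_d\ell^2$, so each row has second moment at most $c_d\ell^2$ about its own node. The Cauchy-Schwarz inequality then yields $|v-w|\le\sqrt{c_d}\,\ell L_0/\varepsilon$. Hence

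$$\operatorname{dist}(B^+,B^-)\ge\frac{2(1-\alpha)\varepsilon}{L_0}-2\sqrt{c_d}\,\ell .$$

Since $\ell=\varepsilon\sqrt{\theta/(1-\theta)}$, Lemma 4.1 applies with $\alpha=2\theta$ as soon as $\theta$ is below a constant depending on $L_0$, $m$ and $d$. For such data and $c\ge\kappa$, Theorem 3.2 gives global convergence of PDAS-P with $\Gamma=\gamma$, and no lower bound on $\tau$ is needed.

ii) *A cycle caused by the mass constraint.*

Assumption $(\mathcal A)$ and a large value of $c$ do not suffice for convergence. Take $\Omega=(0,14)$ with nodes $0,1,\dots,14$, and let $\gamma=5$ and $\tau=\varepsilon^2/6$. Then $\sigma=1$ and $\theta=\frac56$. Divide the nodes into the five groups

$$\{1,\dots,4\},\quad\{0,14\},\quad\{5,\dots,8\},\quad\{9\},\quad\{10,\dots,13\},$$

which have masses $4,1,4,1,4$. Let $g=6w$ take the values $4,1,0,-1,-4$ on these groups. Then $w\in\mathcal K_h^m$ with $m=0$.

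As $\varepsilon\to0$, the operator $L$ tends to the identity. For $L$ equal to the identity the iterates, listed by groups, are as follows.

| $s^k$ | $\lambda^k$ | $u^k$ | $\mu^k$ |
|---|---|---|---|
| $(0,0,0,-1,-1)$ | $-\frac43$ | $(\frac83,-\frac13,-\frac43,-1,-1)$ | $(0,0,0,-\frac43,-\frac{13}3)$ |
| $(1,0,-1,-1,-1)$ | $4$ | $(1,5,-1,-1,-1)$ | $(7,0,5,4,1)$ |
| $(1,1,0,0,0)$ | $\frac43$ | $(1,1,\frac43,\frac13,-\frac83)$ | $(\frac{13}3,\frac43,0,0,0)$ |
| $(1,1,1,0,-1)$ | $-4$ | $(1,1,1,-5,-1)$ | $(-1,-4,-5,0,-7)$ |

For every $c\ge3$ each row is updated to the next, and the last to the first. All relevant inequalities are strict:

* $|u_j^k|\ne1$ at inactive nodes;
* $\mu_j^k\ne0$ at active nodes;
* $|\mu_j^k|<6$ at nodes that leave an active set;
* $|\lambda^k|<\gamma$.

By continuity the cycle persists for all small $\varepsilon>0$ and all $c\ge3$. It occurs for PDAS-I and for PDAS-P with any $\Gamma\ge\gamma$. Hence the hypothesis $\rho(\alpha)>0$ cannot be omitted from Theorem 3.2.

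## 6 Conclusions

For non-obtuse meshes of convex polyhedra, $d\le3$, $\varepsilon\le1$ and $c\ge\kappa$, we have replaced the local statement of [5, Theorem 4.1] by finite termination for arbitrary data. With a projected mass multiplier this holds from all initial sets when $h^2\le\gamma\tau\le\theta_0\varepsilon^2$. For the original method it holds from an explicit class of initial sets when $h^2\le\gamma\tau\le\eta_0^2\varepsilon^4$.

The local theorem of [5] also covers general meshes and larger time steps, and there we do not improve it. We have not optimized $\theta_0$ and $\eta_0$; for a given problem the computable criteria of Theorems 3.2 and 3.3 are the sharper tests. We leave open whether the unprojected method can cycle from some initial set when $h^2\le\gamma\tau\le\theta_0\varepsilon^2$.
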